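\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}

\title{\bf A Direct Dissipation Proof for Interval Observer-Based Dynamic Control of Bounded Jacobian Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Khajenejad's semidefinite programming theorem for the dynamic control of bounded Jacobian discrete-time systems via interval observers. We assume that the decomposition function vanishes at the origin and that its Lipschitz constant is Euclidean. Every feasible point of the original program then makes the comparison system, taken with equality, input-to-state stable (ISS), with the original attenuation level in the $\ell_2$ sense. The proof evaluates the constraints at explicit vectors and adds the results, and it invokes no stability lemma. We deduce that the implemented loop is also ISS when the observer is ISS and the feasible point encodes controller gains. We also show that the literal statement, without these conventions, is false.
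\end{abstract}

\section{Introduction}
When the noise acting on a plant is known only through bounds, an interval observer can enclose the unmeasured state between two computable signals. For nonlinear discrete-time (DT) systems, such observers can be synthesized by convex programming \cite{tahir,ksy,ky}. Their use for feedback was developed in \cite{efimov} for continuous-time systems. For noisy DT systems with bounded Jacobians, the work in \cite{static} proposed a static controller, and the work in \cite{source} extended it to a dynamic one.

The main result of the latter, \cite[Theorem 1]{source}, states that a semidefinite program (SDP) certifies input-to-state stability (ISS) and an attenuation level $\mu$ for an augmented comparison system. The only earlier argument we know is the one shared by \cite{static,source}. It takes both conclusions from a robust $\mathcal H_\infty$ lemma of Abbaszadeh and Marquez \cite[Lemma 3]{am}, and connects that lemma to the SDP by two congruences, a change of variables and a relaxation. The stability analysis is therefore left to the cited lemma. Moreover, the reduction does not supply the implication that is needed (see Remark \ref{rem:compare}).

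\emph{Contributions.} We prove the theorem directly from the three linear matrix inequalities (LMIs) of the SDP, using test vectors and the inequality $2a^\top b\le\|a\|^2+\|b\|^2$. The program and the constant $\mu$ are unchanged, and feasibility replaces optimality. The statement in \cite{source} cannot be taken literally. We read it with the usual conventions of the $\mathcal H_\infty$ theory that its proof invokes: the recursion holds with equality, the origin is an equilibrium, the Lipschitz constant is Euclidean, and attenuation refers to signal energy. Remark \ref{rem:reading} shows what fails without each convention. Additionally, we deduce ISS of the implemented loop when the observer is ISS and the gains can be read off from the feasible point.

Storage functions \cite{willems}, ISS Lyapunov functions \cite{jw} and the coordinates $Q^{-1}z$ \cite{boyd} are standard tools. What is new here is the particular storage function and the test vectors that certify it.

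\section{Preliminaries}
\emph{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, and $\|M\|_\infty$ is the largest absolute row sum of $M$. Entrywise, $M^\oplus\triangleq\max(M,0)$, $M^\ominus\triangleq M^\oplus-M$ and $|M|\triangleq M^\oplus+M^\ominus$. The order $\le$ is entrywise, while $\prec$ and $\preceq$ compare quadratic forms. A tuple $(a,b,\dots)$ is a stacked column vector, and $\diag_5(K)$ is block diagonal with five copies of $K$. To \emph{test} an LMI at a vector is to evaluate its quadratic form there.

\begin{defn}[ISS]
A system with state $z_k$ and input $\eta_k$ is ISS if there are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K_\infty$ such that all trajectories obey $\|z_k\|\le\beta(\|z_0\|,k)+\sigma(\sup_j\|\eta_j\|)$ for all $k\ge0$.
\end{defn}

\begin{defn}[Decomposition Function {\cite{ksy}}]\label{def:dec}
Let $\phi$ be differentiable on $\mathbb R^n$, with Jacobian $J_\phi(x)\in[\un J,\ov J]$. It is Jacobian sign-stable (JSS) if each entry of $J_\phi$ keeps one sign. Its decomposition function has the components
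\[
\phi_{d,i}(a,b)\triangleq\phi_i\big(D^ia+(I-D^i)b\big),
\]
where the binary diagonal matrix $D^i$ selects the variables in which $\phi_i$ is nondecreasing. We put $F_\phi\triangleq\ov J^\oplus+\un J^\ominus$. As in \cite{source}, the diagonal of a square $F_\phi$ may be enlarged to make it invertible. In either case, $|J_\phi(x)|\le F_\phi$.
\end{defn}

The next bound is not needed for the main theorem. It provides a computable choice of the constant in the SDP (Remark \ref{rem:scope}).

\begin{prop}[Euclidean Growth]\label{prop:growth}
If $\phi$ is as in Definition \ref{def:dec} and $\phi(0)=0$, then $\|(\phi_d(a,b),\phi_d(b,a))\|\le\|F_\phi\|\,\|(a,b)\|$.
\end{prop}
\begin{proof}
Let $(F_1)_{ij}=(F_\phi)_{ij}D^i_{jj}$ and $F_2=F_\phi-F_1$. The mean value theorem gives $|\phi_d(a,b)|\le F_1|a|+F_2|b|$. The matrix $\left[\begin{smallmatrix}F_1&F_2\\F_2&F_1\end{smallmatrix}\right]$ is orthogonally equivalent to $\diag(F_\phi,F_1-F_2)$. Its norm is $\|F_\phi\|$, because $|F_1-F_2|=F_\phi$.
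\end{proof}

\section{Problem Formulation}
\noindent\textbf{\emph{System Assumptions.}} The plant of \cite{source} is
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{k+1}&=Ax_k+\phi(x_k)+Bu_k+Ww_k,\\
y_k&=Cx_k+\psi(x_k)+Du_k+Vv_k,
\end{aligned}
\end{equation}
where $x_k\in\mathbb R^n$, $x_0\in[\un x_0,\ov x_0]$, $w_k\in[\un w,\ov w]$ and $v_k\in[\un v,\ov v]$. The mappings $\phi$ and $\psi$ are JSS with bounded Jacobians.

\begin{assumption}\label{ass}
We have $\phi(0)=0$, and $\gamma>0$ is a Lipschitz constant of $\phi_d$ for the Euclidean norm.
\end{assumption}
In \cite{source}, the Lipschitz constant of $\phi_d$ is taken to be $\gamma=\|F_\phi\|_\infty$. We allow this value, or any other, whenever it satisfies Assumption \ref{ass}.

\begin{problem}
Under Assumption \ref{ass}, derive the stability and attenuation guarantees of \cite[Theorem 1]{source} from the constraints of its SDP alone.
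\end{problem}

\section{Proposed Analysis of the Control Design}
We first recall the framers and the closed-loop model of \cite{source}. The proof then has three steps.

\smallskip
\noindent\textbf{(i) Constructing a Storage Function.} Two tests show that $\alpha\gamma^2<1/5$, where $\alpha$ is the design parameter, and that an explicit matrix $S$ is positive definite.

\noindent\textbf{(ii) Establishing Dissipation.} We bound the linear, nonlinear and noise terms of the recursion, and add the bounds.

\noindent\textbf{(iii) Iterating.} Summation gives attenuation, and a geometric series gives ISS.

\subsection{Interval Framers}
For an observer gain $L$, put $M\triangleq A-LC$. The upper framer obeys
\begin{equation}\label{eq:framer}
\begin{aligned}
\ov x_{k+1}={}&M^\oplus\ov x_k-M^\ominus\un x_k+\phi_d(\ov x_k,\un x_k)+L^\ominus\psi_d(\ov x_k,\un x_k)-L^\oplus\psi_d(\un x_k,\ov x_k)\\
&+Ly_k+(B-LD)u_k+W^\oplus\ov w-W^\ominus\un w+(LV)^\ominus\ov v-(LV)^\oplus\un v.
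\end{aligned}
\end{equation}
The lower framer is obtained by exchanging all upper and lower bars. The pair is an \emph{interval observer} if $\un x_k\le x_k\le\ov x_k$ for all $k$ and the width $\varepsilon_k\triangleq\ov x_k-\un x_k$ is ISS with respect to $(\ov w-\un w,\ov v-\un v)$. In \cite{source}, $L$ is chosen to have this property by the method of \cite{ky}. We use the property only in Corollary \ref{cor}.

\subsection{Closed-Loop System}
With $\Delta_k\triangleq\phi_d(\ov x_k,\un x_k)-\phi_d(\un x_k,\ov x_k)$, the controller is
\begin{equation}\label{eq:control}
\begin{aligned}
x^c_{k+1}&=A_cx^c_k+\ov K_b\ov x_k-\un K_b\un x_k+K^x_\nu\Delta_k,\\
u_k&=C_cx^c_k+\ov K_d\ov x_k-\un K_d\un x_k+K^u_\nu\Delta_k.
\end{aligned}
\end{equation}
Let $\ov e\triangleq\ov x-x$, $\un e\triangleq x-\un x$, $z\triangleq(\ov e,\un e,x^c,\ov x,\un x)\in\mathbb R^{5n}$ and $\eta_k\triangleq(\ov w,\un w,w_k,\ov v,\un v,v_k)$. The \emph{comparison system} of \cite{source}, taken with equality, is
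\begin{equation}\label{eq:sys}
z_{k+1}=\tilde Az_k+\lambda(z_k)+\Lambda\eta_k,\qquad
\lambda(z)\triangleq\big(0,0,0,\phi_d(\ov x,\un x),\phi_d(\un x,\ov x)\big).
\end{equation}
Writing $G=|L|F_\psi$, $E=BK^u_\nu F_\phi$ and $N=K^x_\nu F_\phi$, its matrices are
{\small
\begin{align*}
\tilde A&=\begin{bmatrix}
M^\oplus+F_\phi+G&M^\ominus+F_\phi+G&0&0&0\\
M^\ominus+F_\phi-G&M^\oplus+F_\phi-G&0&0&0\\
0&0&A_c&\ov K_b+N&-\un K_b-N\\
E+G-LC&E+G&BC_c&M^\oplus+LC+B\ov K_d&-M^\ominus-B\un K_d\\
E-G&E-G+LC&BC_c&-M^\ominus+B\ov K_d&M^\oplus+LC-B\un K_d
\end{bmatrix},\\
\Lambda&=\begin{bmatrix}
W^\oplus&-W^\ominus&-W&(LV)^\ominus&-(LV)^\oplus&LV\\
-W^\ominus&W^\oplus&W&-(LV)^\oplus&(LV)^\ominus&LV\\
0&0&0&0&0&0\\
W^\oplus&-W^\ominus&0&(LV)^\ominus&-(LV)^\oplus&LV\\
-W^\ominus&W^\oplus&0&-(LV)^\oplus&(LV)^\ominus&LV
\end{bmatrix}.
\end{align*}}%
Stack $A_c,\ov K_b,\un K_b,C_c,\ov K_d,\un K_d,K^x_\nu F_\phi,K^u_\nu F_\phi$ vertically into $\tilde K$. Then $\tilde A=\hat A+\hat B\diag_5(\tilde K)$, where $\hat A$ is the value at $\tilde K=0$ and $\hat B$ collects the coefficients $0,\pm I,\pm B$ of the gains.\footnote{In \cite{source}, the term $LC$ has opposite signs in the $(4,1)$ blocks of $\hat A$ and $\tilde A$. The proofs below are valid with either sign.} Assumption \ref{ass}, applied to the two nonzero blocks of $\lambda$, gives
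\begin{equation}\label{eq:growth}
\|\lambda(z)\|^2\le2\gamma^2\|z\|^2.
\end{equation}

\subsection{Control Design Theorem}
The SDP of \cite{source} minimizes $\mu$ over $\mu>0$, $\Gamma\succ0$, $Q\succ0$ and $\Theta$, subject to
\begin{gather}
\begin{bmatrix}
\Gamma-Q&Q&Q\hat A^\top+\Theta\hat B^\top&I\\
*&-\alpha I&0&0\\
*&*&-\frac12Q&Q\\
*&*&*&Q-2\epsilon\Gamma
\end{bmatrix}\prec0,\label{eq:L1}\\
\begin{bmatrix}
-\mu I&\Lambda^\top&\Lambda^\top\\
*&-\frac12Q&0\\
*&*&-\Gamma
\end{bmatrix}\prec0,\label{eq:L2}\\
\begin{bmatrix}I&Q\\Q&\Gamma\end{bmatrix}\succeq0.\label{eq:L3}
\end{gather}

\begin{thm}\label{thm}
Suppose that Assumption \ref{ass} holds, $\alpha>0$ and $\epsilon=\frac1{\alpha\gamma^2}-1$. Let $(\mu,\Gamma,Q,\Theta)$ be any feasible point of the SDP. Put $\tilde A=\hat A+\hat B(Q^{-1}\Theta)^\top$, which is the state matrix for the gains $\diag_5(\tilde K)=(Q^{-1}\Theta)^\top$. Then \eqref{eq:sys} is ISS, and there is a positive definite quadratic form $U$ such that, for every initial state and input sequence,
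\begin{equation}\label{eq:gain}
\sum_{j=1}^k\|z_j\|^2\le U(z_0)+\mu\sum_{j=0}^{k-1}\|\eta_j\|^2,\qquad\forall k\ge1.
\end{equation}
In particular, if $z_0=0$ and $\tilde w_k\triangleq(\eta_0,\dots,\eta_{k-1})$, then $\|z_k\|^2\le\mu\|\tilde w_k\|^2$ for all $k$.
\end{thm}

\begin{proof}
\emph{(i) Storage function.} The diagonal blocks of \eqref{eq:L1} give $Q\succ\Gamma$ and $\epsilon>0$. Testing \eqref{eq:L1} at $(\epsilon p,0,0,p)$ and \eqref{eq:L3} at $(p,-p)$, for arbitrary $p\neq0$, gives the first two inequalities in
\[
\epsilon(Q-\Gamma)\succ2(I-\Gamma)\succeq4(Q-\Gamma)\succ0.
\]
Hence $\epsilon>4$, so $\delta\triangleq\alpha\gamma^2=1/(1+\epsilon)$ satisfies $\delta<1/5$ and $\delta\epsilon<1$. The first inequality also shows that
\[
S\triangleq9(Q-\Gamma)-8\delta(I-\Gamma)\succ5(Q-\Gamma)\succ0.
\]
Define $U(z)\triangleq\frac29z^\top Q^{-1}SQ^{-1}z$.

\emph{(ii) Dissipation.} Given $z$ and $\eta$, let $z_+=\tilde Az+\lambda(z)+\Lambda\eta$, and write $z=Qp$ and $z_+=Qq$. The $(1,3)$ block of \eqref{eq:L1} equals $Q\tilde A^\top$. Testing \eqref{eq:L1} at $(3p,\,3z/\alpha,\,2q,\,2\delta p)$ therefore gives
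\begin{multline*}
9p^\top(\Gamma-Q)p+\tfrac9\alpha\|z\|^2+12q^\top\tilde Az-2q^\top Qq\\
+12\delta\|p\|^2+8\delta p^\top z_++4\delta^2p^\top(Q-2\epsilon\Gamma)p\le0.
\end{multline*}
Since $2p^\top z_+\ge-\|p\|^2-\|z_+\|^2$ and $\delta\epsilon<1$, the three terms on the second line sum to at least $8\delta p^\top(I-\Gamma)p-4\delta\|z_+\|^2$. This proves the first of the bounds
\begin{align*}
12q^\top\tilde Az&\le p^\top Sp-\tfrac9\alpha\|z\|^2+2q^\top Qq+4\delta\|z_+\|^2,\\
12q^\top\lambda(z)&\le8\delta\|q\|^2+\tfrac9{2\delta}\|\lambda(z)\|^2\le8\delta\|q\|^2+\tfrac9\alpha\|z\|^2,\\
12q^\top\Lambda\eta&\le q^\top Qq+2q^\top\Gamma q+\tfrac92\mu\|\eta\|^2.
\end{align*}
The second is Young's inequality followed by \eqref{eq:growth}. The third is \eqref{eq:L2} tested at $(3\eta,2q,2q)$ and divided by two. The left sides add up to $12q^\top Qq$, and $9Q-8\delta I-2\Gamma=S+(7-8\delta)\Gamma$. Adding the three bounds thus yields
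\[
q^\top Sq+(7-8\delta)q^\top\Gamma q-4\delta\|z_+\|^2\le p^\top Sp+\tfrac92\mu\|\eta\|^2.
\]
Testing \eqref{eq:L3} at $(Qq,-q)$ gives $q^\top\Gamma q\ge\|z_+\|^2$. As $7-12\delta>9/2$, we obtain
\begin{equation}\label{eq:diss}
U(z_+)+\|z_+\|^2\le U(z)+\mu\|\eta\|^2.
\end{equation}

\emph{(iii) Iteration.} Summing \eqref{eq:diss} along a trajectory proves \eqref{eq:gain}. Choose $c_1,c_2>0$ with $c_1\|z\|^2\le U(z)\le c_2\|z\|^2$, and let $r=c_2/(1+c_2)<1$. Then \eqref{eq:diss} implies
\begin{equation}\label{eq:contract}
U(z_+)\le r\big(U(z)+\mu\|\eta\|^2\big).
\end{equation}
Since $\sum_{j\ge1}r^j=c_2$, it follows that $\|z_k\|^2\le\frac{c_2}{c_1}\big(r^k\|z_0\|^2+\mu\sup_j\|\eta_j\|^2\big)$, which proves ISS.
\end{proof}

\begin{rem}[Scope]\label{rem:scope}
The proof uses \eqref{eq:growth} and no other property of $\lambda$, $\hat A$, $\hat B$ or $\Lambda$. Under the same conventions, it therefore also proves the static result \cite[Theorem 1]{static}. By Proposition \ref{prop:growth}, it applies to every JSS mapping with bounded Jacobian and $\phi(0)=0$, for any positive $\gamma\ge\|F_\phi\|/\sqrt2$. If \eqref{eq:growth} holds only on a subset, the estimates hold along trajectories that stay in that subset.
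\end{rem}

\begin{rem}[Reading of the Original Statement]\label{rem:reading}
Theorem \ref{thm} fixes four conventions in \cite[Theorem 1]{source}. In each case the literal alternative is false.
\begin{enumerate}
\item The comparison system is written there with $\le$. That inequality allows arbitrarily negative states, so it cannot bound their norm. The implemented loop is treated in Corollary \ref{cor} and Example \ref{ex:gain}.
\item The condition $\phi(0)=0$ is not stated there. Without it, $z_0=0$ and $\eta_0=0$ give $z_1=\lambda(0)\ne0$, contradicting ISS.
\item The number $\|F_\phi\|_\infty$ is always a Lipschitz constant of $\phi_d$ for the maximum norm. Example \ref{ex:norm} shows that this does not suffice.
\item Attenuation is written there as $\|z_k\|^2\le\mu\|\tilde w_k\|^2$, with $\tilde w_k$ undefined and no condition on $z_0$. The SDP does not involve $z_0$, so this fails at $k=0$ for large $z_0$. Inequality \eqref{eq:gain} measures attenuation by $\ell_2$ signal norms, as in \cite[Definition 6]{source}.
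\end{enumerate}
\end{rem}

\begin{rem}[Comparison with the Earlier Argument]\label{rem:compare}
The congruences in \cite{source}, applied to the conditions quoted there from \cite{am}, produce \eqref{eq:L1} and \eqref{eq:L2} with $Q^2$ in place of $\Gamma$ and with zero in the $(1,4)$ block. Passing to $\Gamma\succeq Q^2$ weakens the requirements on the blocks $Q-2\epsilon Q^2$ and $-Q^2$. This substitution therefore does not show that a feasible point meets the hypotheses of the cited lemma. Our proof uses the identity that the stated SDP has in its $(1,4)$ block. Example \ref{ex:zero} shows that the theorem would be false with zero there.
\end{rem}

The same storage function also handles the implemented loop. Here we need $(Q^{-1}\Theta)^\top$ to have the block pattern that \cite{source} presupposes, which the SDP itself does not enforce.

\begin{cor}\label{cor}
In Theorem \ref{thm}, suppose also that $(Q^{-1}\Theta)^\top=\diag_5(\tilde K)$ and that $L$ makes the framers an interval observer. Then the interconnection \eqref{eq:plant}--\eqref{eq:control}, with state $z$ and input $\eta$, is ISS.
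\end{cor}
\begin{proof}
Along a trajectory of the interconnection, put $\zeta_k=(0,0,x^c_k,x_k,x_k)$. Since $M^\oplus-M^\ominus+LC=A$ and $\phi_d(x,x)=\phi(x)$, we have $\zeta_{k+1}=\tilde A\zeta_k+\lambda(\zeta_k)+(0,0,d^c_k,d_k,d_k)$, where
\[
d^c_k=\ov K_b\ov e_k+\un K_b\un e_k+K^x_\nu\Delta_k,\qquad
d_k=B(\ov K_d\ov e_k+\un K_d\un e_k+K^u_\nu\Delta_k)+Ww_k.
\]
Both $\ov e_k$ and $\un e_k$ lie in $[0,\varepsilon_k]$, and $|\Delta_k|\le F_\phi\varepsilon_k$ by the mean value theorem. Apply \eqref{eq:contract} with $\eta=0$ and the triangle inequality for the norm $\sqrt U$. With $\rho=\sqrt r$ and a constant $c$, this gives
\[
\|\zeta_k\|\le c\rho^k\|\zeta_0\|+c\sum_{j<k}\rho^{k-1-j}\big(\|\varepsilon_j\|+\|w_j\|\big).
\]
By hypothesis, $\|\varepsilon_j\|\le\beta(\|\varepsilon_0\|,j)+\sigma(\sup_i\|\eta_i\|)$ for some $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K_\infty$. Splitting the sum at $j=k/2$ shows that
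\[
\sum_{j<k}\rho^{k-1-j}\beta(s,j)\le\frac{\rho^{k/2-1}\beta(s,0)+\beta(s,k/2)}{1-\rho},
\]
and the right side is of class $\mathcal{KL}$. The claim follows from $\|z_k-\zeta_k\|\le\sqrt2\|\varepsilon_k\|$ and $\|\varepsilon_0\|\le\sqrt2\|z_0\|$.
\end{proof}

\section{Illustrative Examples}
The following examples mark the limits of the theorem and play no role in its proof. In all of them $B=I$, while $A$, $C$, $D$, $V$, $L$, $\psi$ and all unspecified gains are zero.

They share one feasibility computation. Let $0<\alpha\le1$, and suppose that $\|R\tilde AR^{-1}\|\le\frac12$ for a diagonal $R$ with $I\preceq R\preceq32I$. Take
\[
Q=\tfrac\alpha8R^{-2},\qquad\Gamma=\tfrac18Q,\qquad\Theta=Q\diag_5(\tilde K)^\top.
\]
Then $Q^2\preceq\Gamma$, which gives \eqref{eq:L3}. Also, \eqref{eq:L2} holds for large $\mu$, and for every $\mu>0$ if $\Lambda=0$. Test \eqref{eq:L1} at $(\xi_1,\dots,\xi_4)$, maximize over $\xi_2$, and put $t_i=(\xi_i^\top Q\xi_i)^{1/2}$. The result is at most
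\begin{equation}\label{eq:feas}
-\tfrac34t_1^2+t_1t_3-\tfrac12t_3^2+2t_3t_4+\big(1-\tfrac\epsilon4\big)t_4^2+2^{14}\alpha^{-1}t_1t_4,
\end{equation}
where the last term comes from the $(1,4)$ block. The first three terms form a negative definite form in $(t_1,t_3)$. Hence there is an absolute constant $\epsilon_0$ such that \eqref{eq:L1} holds whenever $\alpha=1$ and $\epsilon\ge\epsilon_0$.

\begin{ex}[The Maximum Norm Does Not Suffice]\label{ex:norm}
Let $n\ge2$, $a=(1,0,\dots,0)$ and $b=(0,1,\dots,1)/\sqrt{n-1}$. Take $W=0$, $\phi(x)=Fx$ with $F=8ba^\top$ and Jacobian bounds $[0,F]$, and $\ov K_d=K=\frac14ab^\top$. The width obeys $\varepsilon_{k+1}=F\varepsilon_k$ with $F^2=0$, so the observer is ISS. Moreover,
\[
\tilde A=\diag\left(\begin{bmatrix}F&F\\F&F\end{bmatrix},\,0,\,\begin{bmatrix}K&0\\K&0\end{bmatrix}\right).
\]
For $T=I+31aa^\top$ and $R=\diag(T,T,I,I,I)$, we have $TFT^{-1}=\frac14ba^\top$ and $\|R\tilde AR^{-1}\|=\frac12$. With $\alpha=1$ and $\gamma=\|F\|_\infty=8/\sqrt{n-1}$, the SDP is therefore feasible for large $n$, with every $\mu>0$. However, on states $z=(0,0,0,x,x)$, both \eqref{eq:sys} and the implemented loop reduce to $x_{k+1}=(F+K)x_k$. This is unstable, since $(F+K)^2a=2a$. Because \eqref{eq:L1} is strict, the example persists if a small multiple of $I$ is added to $F_\phi$ to make it invertible.
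\end{ex}

\begin{ex}[The Identity Block Is Needed]\label{ex:zero}
Take the same unstable loop with $n=2$, so that $\gamma=8$ satisfies Assumption \ref{ass}. If the $(1,4)$ block of \eqref{eq:L1} is replaced by zero, the last term of \eqref{eq:feas} disappears. Since $\epsilon\to\infty$ as $\alpha\to0$, the modified SDP is feasible for small $\alpha$.
\end{ex}

\begin{ex}[The Level $\mu$ Belongs to the Comparison System]\label{ex:gain}
Let $n=1$, $W=1$, $\ov w=-\un w=1$ and $\phi(x)=\gamma\tanh x$, so that $F_\phi=\gamma$. Take $\ov K_b=\un K_b=\kappa$ and $K^x_\nu=-\kappa/\gamma$. Then $\tilde A$ does not depend on $\kappa$ and has norm $2\gamma$. For $\alpha=1$, $R=I$ and small $\gamma$, a single $\mu$ is feasible for all $\kappa$, and Theorem \ref{thm} and Corollary \ref{cor} both apply. Started at $z_0=0$, the implemented loop has $\ov x_1=-\un x_1=1$ and $x^c_2=2\kappa(1-\tanh1)$, which is unbounded in $\kappa$. Thus ISS carries over to the implemented loop, but \eqref{eq:gain} in general does not.
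\end{ex}

\section{Conclusion and Future Work}
The design theorem of \cite{source} was derived from a single dissipation inequality, obtained by testing the constraints of its SDP at explicit vectors. For a decomposition function that vanishes at the origin and has Euclidean Lipschitz constant $\gamma$, this gave ISS of the equality comparison system and the original $\ell_2$ attenuation level. Natural next steps are to enforce the block pattern of the gains within a convex program, and to certify an attenuation level for the implemented loop.

\end{document}
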